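# A counting proof of strong consistency for a step of the multivariate Forward Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the Forward Search re-estimates location and scatter from the $m$ observations, out of $n$, that lie closest to the previous fit. A theorem of Cerioli, Farcomeni and Riani states that, at the multivariate normal model, such a step preserves strong consistency when $m/n$ has a limit in $(0,1)$. We give a short proof in which the only probabilistic limit theorem is the strong law for bounded i.i.d. variables. The triangle inequality and a count of observations trap the fitting subset between two non-random ellipsoids, so the dependence among the weights never has to be analysed. With the appropriate scaling factor, the proof also covers elliptical models whose radial distribution function is continuous and strictly increasing. The same inequality gives the exact breakdown point of a step, for a sample in general position and a sufficiently robust previous fit.

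*AMS subject classifications:* 62H12, 62F12, 62F35

*Keywords:* Breakdown point; Forward Search; Mahalanobis distance; Strong consistency; Trimming

## 1. Introduction

The Forward Search (FS) reveals outliers by fitting a model to a growing part of the data [1,9,16]. At each step the observations are ranked by their distance from the current fit, and the closest ones are used to compute the next fit. Whether an observation is used thus depends on the whole sample, which is the main obstacle to an asymptotic analysis. For regression, such an analysis was carried out by Johansen and Nielsen [11]. For multivariate location and scatter, the basic result is the strong consistency theorem of Cerioli, Farcomeni and Riani [6, Theorem 7].

The proof in [6] confronts the dependence directly. It establishes the convergence of the trimming threshold, of the individual weights, of their conditional moments and of the empirical distribution of the distances, first with known and then with estimated parameters. Averages are handled by a strong law for weakly correlated sequences [3], which calls for a bound on a maximal correlation.

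Another route is suggested by work on related estimators. An FS step has the same form as the concentration step [17] used to compute the Minimum Covariance Determinant (MCD) estimator. Empirical process methods underlie the theory of the MCD [4,5] and of reweighted means and covariances [13], and the latter theory has been applied to concentration steps [15]. Along this route one needs a law of large numbers that is uniform over ellipsoids, the convergence of the random threshold, and the continuity of truncated moments in the centre, shape and size of the ellipsoid. The argument below dispenses with the first two ingredients, and uses continuity only in the radius of a ball.

Its closest antecedent is in the literature on data depth. He and Wang [10] and Zuo and Serfling [20] enclose a sample central region between two population regions, using uniform convergence of the sample depth; see [19] for an application to MCD-type subsets. Our Lemma 2 is an enclosure of this kind, obtained by comparing observations in pairs and counting. The passage from the enclosure to averages is the familiar bracketing step in the proof of the Glivenko–Cantelli theorem. We claim neither device as new. Our contribution is to show that, in this elementary form, they give the whole theorem.

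Throughout, the dimension $v$ is fixed. The model is

$$
M_0:\quad y_1,y_2,\ldots \text{ are independent } N_v(\mu,\Sigma), \tag{1}
$$

with $\Sigma$ positive definite. Let the vector $\hat\mu_{0,n}$ and the symmetric matrix $\hat\Sigma_{0,n}$ be the estimators from the previous step. They may be arbitrary functions of $y_1,\ldots,y_n$. When $\hat\Sigma_{0,n}$ is positive definite, they define the distances

$$
\hat d_i=\{(y_i-\hat\mu_{0,n})'\,\hat\Sigma_{0,n}^{-1}\,(y_i-\hat\mu_{0,n})\}^{1/2},\qquad i=1,\ldots,n. \tag{2}
$$

Let $\hat d_{(m)}$ be the $m$th smallest of these, where $m/n\to\gamma\in(0,1)$. Omitting the dependence on $n$, put

$$
w_i=I(\hat d_i\le \hat d_{(m)}),\qquad W=\sum_{i=1}^n w_i . \tag{3}
$$

The FS estimators at step $\gamma$ are

$$
\hat\mu_{\gamma,n}=\frac1W\sum_{i=1}^n w_iy_i,\qquad
\hat\Sigma_{\gamma,n}=\frac{c_\gamma}{W}\sum_{i=1}^n w_i(y_i-\hat\mu_{\gamma,n})(y_i-\hat\mu_{\gamma,n})'. \tag{4}
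$$

If $F_v$ denotes the $\chi^2_v$ distribution function, the radius $r>0$ and the scaling factor $c_\gamma$ are given by

$$
F_v(r^2)=\gamma,\qquad c_\gamma=\gamma/F_{v+2}(r^2). \tag{5}
$$

Our aim is to prove that the estimators (4) are strongly consistent under $M_0$ whenever those of the previous step are. Section 2 deals with trimming by a fixed ellipsoid. Section 3 reduces the FS step to that case, which completes the proof, and then records two extensions. Section 4 treats the breakdown point, and Section 5 describes what is left open.

## 2. Case 1: trimming by a fixed ellipsoid

Apply the map $y\mapsto\Sigma^{-1/2}(y-\mu)$ to the data and to $\hat\mu_{0,n}$, and replace $\hat\Sigma_{0,n}$ by $\Sigma^{-1/2}\hat\Sigma_{0,n}\Sigma^{-1/2}$. The distances (2) and the weights (3) do not change, and the estimators (4) undergo the same transformation. In the proofs of Sections 2 and 3 we therefore take

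$$
\mu=0,\qquad \Sigma=I_v .
$$

The population distances are then $d_i=\|y_i\|$. The following moments are due to Tallis [18]; we include the computation for completeness.

**Lemma 1.** *Under $M_0$ with $\mu=0$ and $\Sigma=I_v$,*

$$
P(d_1\le r)=\gamma,\qquad \mathrm E\{y_1I(d_1\le r)\}=0,\qquad \mathrm E\{y_1y_1'I(d_1\le r)\}=\gamma c_\gamma^{-1}I_v .
$$

**Proof.** The first equality holds because $d_1^2\sim\chi^2_v$. Sign changes and permutations of the coordinates preserve both $d_1$ and the law of $y_1$. Hence the vector expectation vanishes, and the matrix expectation is $v^{-1}\mathrm E\{d_1^2I(d_1\le r)\}I_v$. The chi-squared densities satisfy $xf_v(x)=vf_{v+2}(x)$, so the coefficient of $I_v$ is $F_{v+2}(r^2)=\gamma c_\gamma^{-1}$. □

Let $\mathcal G$ be the finite set of nonnegative functions of $y$ consisting of the constant $1$ and the positive and negative parts of the entries of $y$ and $yy'$. By the strong law for bounded i.i.d. variables, with probability one

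$$
L_n(g,s):=\frac1n\sum_{i=1}^n g(y_i)I(d_i\le s)\ \longrightarrow\ L(g,s):=\mathrm E\{g(y_1)I(d_1\le s)\} \tag{6}
$$

for all $g\in\mathcal G$ and all rational $s>0$. Since $d_1$ has no atoms, $L(g,s)$ is continuous in $s$.

## 3. Case 2: trimming by an estimated ellipsoid

The condition on the previous step is the one used in [6].

**Assumption 1.** As $n\to\infty$, $\hat\mu_{0,n}\to\mu$ and $\hat\Sigma_{0,n}\to\Sigma$ almost surely.

Let $\Omega_0$ be the event, of probability one, on which these limits and the limits (6) hold. On $\Omega_0$ the matrix $\hat\Sigma_{0,n}$ is eventually positive definite, so the step is well defined for large $n$. The rest of the argument is deterministic.

**Lemma 2.** *Assume $M_0$ and Assumption 1, and let $m/n\to\gamma\in(0,1)$ and $0<a<r<b$. At each outcome in $\Omega_0$, for all sufficiently large $n$,*

$$
I(d_i\le a)\le w_i\le I(d_i\le b),\qquad i=1,\ldots,n. \tag{7}
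$$

**Proof.** Let $t_n=\|\hat\mu_{0,n}\|$, and let $\alpha_n$ and $\beta_n$ be the square roots of the smallest and largest eigenvalues of $\hat\Sigma_{0,n}$. Then $\alpha_n\hat d_i\le\|y_i-\hat\mu_{0,n}\|\le\beta_n\hat d_i$. By the triangle inequality, for any two indices $i$ and $j$,

$$
\hat d_j\le\hat d_i\quad\Longrightarrow\quad d_j\le\phi_n(d_i),\qquad\text{where }\ \phi_n(s)=\frac{\beta_n}{\alpha_n}(s+t_n)+t_n . \tag{8}
$$

The function $\phi_n$ is increasing, and $\phi_n(s)\to s$ by Assumption 1.

Choose rationals $a_1\in(a,r)$ and $b_1\in(r,b)$, so that $P(d_1\le a_1)<\gamma<P(d_1\le b_1)$. For large $n$ we have $\phi_n(a)\le a_1$ and $\phi_n(b_1)\le b$, and (6) with $g=1$ gives

$$
\#\{j:d_j\le a_1\}<m\le\#\{j:d_j\le b_1\}. \tag{9}
$$

Suppose that $d_i\le a$. By (8), every $j$ with $\hat d_j\le\hat d_i$ has $d_j\le a_1$. By (9) there are fewer than $m$ such indices. Hence $\hat d_i<\hat d_{(m)}$ and $w_i=1$.

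Suppose that $w_i=1$. By (9), at least $m$ indices $j$ have $d_j\le b_1$, so one of them has $\hat d_j\ge\hat d_{(m)}\ge\hat d_i$. Then (8), with $i$ and $j$ exchanged, gives $d_i\le\phi_n(b_1)\le b$. □

We can now prove Theorem 7 of [6].

**Theorem 1.** *Under $M_0$ and Assumption 1, if $m/n\to\gamma\in(0,1)$, then*

$$
\hat\mu_{\gamma,n}\xrightarrow{a.s.}\mu,\qquad \hat\Sigma_{\gamma,n}\xrightarrow{a.s.}\Sigma .
$$

**Proof.** Fix an outcome in $\Omega_0$, a function $g\in\mathcal G$ and rationals $a,b$ with $0<a<r<b$. Since $g\ge0$, Lemma 2 shows that for large $n$

$$
L_n(g,a)\le\frac1n\sum_{i=1}^n w_i\,g(y_i)\le L_n(g,b).
$$

Let $n\to\infty$, and then let $a\uparrow r$ and $b\downarrow r$. By (6) and the continuity of $L(g,\cdot)$, the middle term tends to $L(g,r)$. Subtracting negative parts from positive parts and using Lemma 1, we find

$$
\frac Wn\to\gamma,\qquad \frac1n\sum_{i=1}^n w_iy_i\to0,\qquad \frac1n\sum_{i=1}^n w_iy_iy_i'\to\gamma c_\gamma^{-1}I_v .
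$$

Therefore $\hat\mu_{\gamma,n}\to0$ and

$$
\hat\Sigma_{\gamma,n}=c_\gamma\Big(\frac1W\sum_{i=1}^n w_iy_iy_i'-\hat\mu_{\gamma,n}\hat\mu_{\gamma,n}'\Big)\to I_v. \qquad\square
$$

As in [6], the previous estimators need not converge at any particular rate. The requirement made there that they come from a step $\gamma_0<\gamma$ has not been used. Ties among the distances are allowed, and the proof is unchanged if ties at $\hat d_{(m)}$ are broken arbitrarily to make $W=m$.

The companion statements of [6] follow at once. The choice $\hat\mu_{0,n}=\mu$, $\hat\Sigma_{0,n}=\Sigma$ gives the case of known parameters. The conclusion of Theorem 1 is Assumption 1 for the next step, so a strongly consistent start gives strong consistency at any fixed finite number of steps. By continuity, for each fixed $i$ the squared distance of $y_i$ from the new fit converges almost surely to $d_i^2$, and hence in distribution to $\chi^2_v$.

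We close the section with two extensions. The first was conjectured in [6, Section 3].

**Corollary 1.** *Replace $M_0$ by $y_i=\mu+\Sigma^{1/2}z_i$, where the $z_i$ are i.i.d. and spherically symmetric. Suppose that the distribution function $G$ of $\|z_1\|$ is continuous on $\mathbb R$ and strictly increasing on $[0,\infty)$. Then Theorem 1 holds with (5) replaced by*

$$
G(r)=\gamma,\qquad c_\gamma=\frac{v\gamma}{\mathrm E\{\|z_1\|^2I(\|z_1\|\le r)\}} .
$$

**Proof.** With these definitions, the symmetry argument alone proves Lemma 1. Elsewhere, normality served only to make the distribution function of $d_1$ continuous and strictly increasing. □

No moment condition is needed, because the summands in (6) are bounded. The factor in Corollary 1 is the one known for the MCD [8], and it is evaluated for Student-$t$ models in [2]. The FS location estimator under elliptical models was considered in [7], with distances computed from specified parameter values.

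**Corollary 2.** *Assume $M_0$ and Assumption 1. For every $\gamma$, compute (4) with $m=\lfloor n\gamma\rfloor$ from the same pair $(\hat\mu_{0,n},\hat\Sigma_{0,n})$. Then, almost surely, the convergence in Theorem 1 is uniform for $\gamma$ in any compact set $K\subset(0,1)$.*

**Proof.** The event $\Omega_0$ does not depend on $\gamma$ or $m$. If uniformity failed at one of its outcomes, the error would stay away from zero along some $n_k\to\infty$ and $\gamma_k\to\gamma\in K$. But $\lfloor n_k\gamma_k\rfloor/n_k\to\gamma$ and $c_{\gamma_k}\to c_\gamma$, so the proof of Theorem 1 applies along this subsequence and gives a contradiction. □

An analogous uniform statement for the MCD is given in [12, Lemma 1].

## 4. Breakdown point of the estimators

Implication (8), with $d_i=\|y_i\|$, holds for arbitrary data. It therefore also controls the effect of outliers, which is the other subject of [6].

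Fix a sample $y_1,\ldots,y_n$ in general position, so that no hyperplane contains $v+1$ of its points. We use the usual replacement breakdown point [14]. For a location estimator, this is the least fraction $k/n$ such that replacing $k$ observations can make its norm arbitrarily large. For a scatter estimator, it is the least fraction that can make the largest eigenvalue arbitrarily large or the smallest arbitrarily close to zero. We take $\hat\Sigma_{0,n}$ to be positive definite at the original sample. A modified sample at which the step is undefined counts as a breakdown. The condition on the previous step is again that of [6].

**Assumption 2.** For some integer $m_0\ge\lfloor(n+v+1)/2\rfloor$, both $\hat\mu_{0,n}$ and $\hat\Sigma_{0,n}$ have breakdown point at least $1-m_0/n$.

**Theorem 2.** *Let $m_0<m<n$ and $\gamma=m/n$. Under Assumption 2, at a sample in general position, both $\hat\mu_{\gamma,n}$ and $\hat\Sigma_{\gamma,n}$ have breakdown point $(n-m+1)/n$.*

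**Proof.** Let $R$ be the largest norm in the original sample, and note that $2m-n\ge v+2$.

Replace $k\le n-m$ observations. Since $k<n-m_0$, Assumption 2 bounds $t_n$ and $\beta_n/\alpha_n$, and hence $\phi_n(R)$, uniformly over the modified samples. At least $m$ original points remain, so one of them has $\hat d_j\ge\hat d_{(m)}$. By (8), every selected point has norm at most $\phi_n(R)$. This bounds $\hat\mu_{\gamma,n}$ and the largest eigenvalue of $\hat\Sigma_{\gamma,n}$.

The selected points include at least $m-k\ge2m-n$ original ones. Let $J$ index $v+1$ of these, and let $\bar y_J$ be their mean. In the positive semidefinite order,

$$
\hat\Sigma_{\gamma,n}\ \ge\ \frac{c_\gamma}{n}\sum_{j\in J}(y_j-\bar y_J)(y_j-\bar y_J)' .
$$

The right side is positive definite by general position, and there are finitely many sets $J$. The smallest eigenvalue thus stays away from zero, and neither estimator breaks down.

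Now replace $k=n-m+1$ observations by $su$, where $u$ is a unit vector and $s>R$. The original points and the new points each number fewer than $m$, so the fitting subset contains points of both kinds. Hence

$$
u'\hat\mu_{\gamma,n}\ge\frac sn-R,\qquad u'\hat\Sigma_{\gamma,n}u\ge\frac{c_\gamma(s-R)^2}{2n},
$$

and both estimators break down as $s\to\infty$. □

The proof follows the pattern used for reweighted estimators in [14]. Theorem 8 of [6] gives the value $1-\gamma$. As shown above, this is the largest fraction of outliers that the estimators resist; the least fraction that breaks them is larger by $1/n$.

## 5. Discussion and remaining problems

Consistency of an FS step rests on one fact: a nearly correct fit can reverse the order of two observations only if their true distances are nearly equal. For large samples, the weights therefore agree with those of a fixed ellipsoid outside a thin shell. The shell contributes little to the estimators, however the weights inside it depend on each other.

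Like the theorem of [6], Theorem 1 covers a number of steps that does not grow with $n$. Corollary 2 allows the trimming level of a step to be chosen from the data within a compact subset of $(0,1)$, but it keeps the previous fit fixed. Neither result covers a search that adds one observation at a time and so refits a number of times proportional to $n$. That would require control of the errors accumulated along the search. Rates of convergence and limiting distributions would likewise require a finer study of the observations in the shell, and are not addressed here.
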